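\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\LAD}{\mathrm{LAD}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\REbar}{\overline{\mathrm{RE}}}
\newcommand{\eps}{\varepsilon}

\title{Limits of robustness in sparse linear models:\\ sharp efficiency bounds for penalized least absolute deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bradic (2015) argued that, under heavy tails, $l_1$-penalized least absolute deviations (P-LAD) dominates $l_1$-penalized least squares (P-LS) at all sparsity levels, although the opposite holds without a penalty when $p\approx n$. We determine how far this comparison extends. We take a Gaussian design with $n/p\to\delta\in(0,1)$, errors $W$ with finite variance and no atom at zero, and sparsity below the Donoho--Tanner boundary. Both methods are optimally tuned. For the asymptotic mean squared error at the least favorable signal, the critical tail is $x^{-4}\log x$. If $\PP(|W|>x)$ is of smaller order, as it is for Laplace and $t_4$ errors, then P-LS is strictly better near the boundary. If it is of larger order, then P-LAD is strictly better there, and for suitable contaminated normal errors with such a tail it is better at every sparsity level below the boundary. Without a penalty, least squares wins as $p/n\uparrow1$ whenever $\EE W^2\log(1+|W|)<\infty$. We also find the extremal error distributions for each signal distribution. At a given variance, P-LAD is least efficient at the two-point distribution, least efficient among symmetric unimodal errors at the uniform, and most efficient among symmetric log-concave errors at the Laplace. Its relative efficiency exceeds $1/3$ in the unimodal class and is at most $2$ in the log-concave class. Neither constant can be improved, for any $\delta\in(0,1)$.
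\end{abstract}

\section{Introduction}

The choice between the mean and the median is among the oldest questions of robust statistics. Hodges and Lehmann (1956) showed that the relative efficiency $4f(0)^2\sigma^2$, which governs this choice, is at least $1/3$ for every symmetric unimodal density $f$. Bickel (1965) and Bickel and Lehmann (1975) developed such bounds for trimmed and Winsorized means. The picture changes when the number of parameters $p$ is proportional to the sample size $n$. El Karoui et al.\ (2013) and Donoho and Montanari (2016) found that the errors then acquire an extra Gaussian component. One consequence, obtained numerically in the first of these papers, is that least squares beats least absolute deviations under Laplace errors once $p/n$ exceeds about $0.3$. Yu (2013) raised the corresponding question for penalized estimators.

We study this question in the linear model $Y=Ax_0+W$, where $A\in\RR^{n\times p}$, $p>n$, and $x_0$ is sparse. The estimators are
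\begin{equation}\label{eq:def}
\hat x(\lambda)\in\operatorname*{arg\,min}_{x\in\RR^p}\ \sum_{i=1}^n\rho(Y_i-A_i^Tx)+\lambda\|x\|_1,
\end{equation}
with $\rho(y)=y^2/2$ (P-LS) or $\rho(y)=|y|$ (P-LAD).

Bradic (2015) described the asymptotic mean squared error (AMSE) of \eqref{eq:def} by a state evolution. Her main conclusion is that model selection changes the efficiency pattern: for heavy-tailed errors P-LAD stays ahead of P-LS however many coefficients are nonzero. The evidence consists of the limit in which the error variance tends to infinity with the signal fixed, and of simulations. It leaves open which tails produce this pattern, and how much P-LAD can lose under the others.

Exact formulas for the AMSE at a given $\lambda$ are now available in great generality. See Bayati and Montanari (2012) for P-LS, Thrampoulidis, Abbasi and Hassibi (2018) for convex losses and penalties, and Bellec and Koriyama (2023) for the solvability of the equations. Donoho, Maleki and Montanari (2011) solved the extremal problem for P-LS. They showed that its worst-case AMSE is finite exactly when the sparsity is below the Donoho--Tanner boundary. The AMSE of P-LS depends on the errors only through their variance. That of P-LAD depends on their whole distribution, and $\lambda$ sets both the shrinkage and the degree of robustness. We know of no earlier sharp bounds on the ratio of the two after tuning.

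We obtain three, all for Gaussian designs, errors of finite variance without an atom at zero, optimal tuning, and sparsity below the boundary. First, for every signal distribution we identify the least favorable errors, the least favorable symmetric unimodal errors and the most favorable symmetric log-concave errors. Second, we prove that the Hodges--Lehmann constant $1/3$ survives model selection, for every signal distribution. Third, we settle the comparison of worst-case risks near the boundary, apart from borderline and oscillating tails. For Student errors with $k$ degrees of freedom the better method is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $2<k<4$ & $k\ge4$\\
\hline
no penalty, $p/n$ near $1$ & least squares & least squares\\
$l_1$ penalty, sparsity near the boundary & P-LAD & P-LS\\
\hline
\end{tabular}
\end{center}
The reversal announced by Bradic is therefore real, but in this sense it requires an infinite fourth moment. It does not occur for the Laplace, $t_8$, $t_4$ or normal mixture errors of her experiments.

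Throughout, $Z$ is a standard normal variable independent of everything else, and $\phi$ is its density. We write $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$ for soft thresholding. In scalar formulas $W$ denotes a single error. Positive constants $c$ and $C$ may change from line to line.

Section \ref{sec:loss} introduces the effective scores and our conditions. Section \ref{sec:theory} reduces optimal tuning to scalar inequalities. Section \ref{sec:RE} contains the three theorems, and Section \ref{sec:proofs} contains the proofs. We take the form of the state evolution from Bradic (2015), but we do not rely on the theorems of that paper.

\section{Effective Scores and Conditions}\label{sec:loss}

\noindent{\bf Condition (D)}: The errors are i.i.d.\ copies of $W$, with $\PP(W=0)=0$ and $\sigma^2=\EE W^2<\infty$.

\medskip
\noindent{\bf Condition (A)}: The $A_{ij}$ are i.i.d.\ $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,1)$. The coordinates of $x_0$ are i.i.d.\ copies of $X_0$. The law of $X_0$ belongs to the class $\mathcal F_\omega$, $\omega\in(0,1)$, defined by $\EE X_0^2<\infty$ and $0<\PP(X_0\ne0)\le\omega$. The design, the signal and the errors are independent.

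\medskip
For a random variable $X$ with a positive density, let $Q_X(u)$ be the $u$-quantile of $|X|$. Its Winsorized second moment is
\begin{equation}\label{eq:N}
N_X(\kappa)=\EE\min\{X^2,Q_X(\kappa)^2\}=\int_0^1Q_X(u\wedge\kappa)^2\,du,\qquad N_X(1)=\EE X^2 .
\end{equation}
The effective score of a loss $\rho$ is $\Phi(y;b)=y-\operatorname{arg\,min}_x\{b\rho(x)+(x-y)^2/2\}$. It acts on $X=W+rZ$, where $r>0$ is the size of the extra Gaussian component. We index it by its mean slope $\kappa=\EE\,\partial_1\Phi(X;b)$, and we put
\[
V(r,\kappa)=\EE\,\Phi(X;b)^2/\kappa^2 .
\]

\begin{example}[Least Squares Loss]
Here $\Phi(y;b)=by/(1+b)$, so $b=\kappa/(1-\kappa)$ and $V_{\LS}(r,\kappa)=\sigma^2+r^2$.
\end{example}

\begin{example}[Absolute Deviation Loss]
Here $\Phi(y;b)=\max\{-b,\min(y,b)\}$ is Huber's score, so $b=Q_{W+rZ}(\kappa)$ and
\[
V_{\LAD}(r,\kappa)=N_{W+rZ}(\kappa)/\kappa^2 .
\]
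\end{example}

We also use these two formulas for $V$ at $\kappa=1$, where they agree.

\section{Theoretical Considerations}\label{sec:theory}

\subsection{State evolution and asymptotic mean squared error}

For $v>0$ and $\kappa\in(0,1)$ let
\[
m(v,\kappa)=\frac1\delta\,\EE\bigl[\eta(X_0+\sqrt v Z;\theta)-X_0\bigr]^2,\qquad \theta=Q_{X_0+\sqrt vZ}(1-\kappa\delta).
\]
Thus $\kappa$ also plays the role of the number of selected variables divided by $n$. We call $(r,\kappa)\in(0,\infty)\times(0,1)$ a \emph{fixed point} if
\begin{equation}\label{eq:SE}
v=V(r,\kappa),\qquad r^2=m(v,\kappa).
\end{equation}
Its \emph{tuning parameter} is $\lambda=\theta\kappa/b$.

\begin{lemma}\label{lem:amse}
Let Conditions {\rm(D)} and {\rm(A)} hold. For either loss:
\begin{itemize}
\item[(i)] every $\lambda>0$ is the tuning parameter of a fixed point;
\item[(ii)] if $(r,\kappa)$ is a fixed point with tuning parameter $\lambda$, then $n^{-1}\|\hat x(\lambda)-x_0\|_2^2\to r^2$ in probability.
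\end{itemize}
If instead $\lambda=0$ and $p/n\to\kappa\in(0,1)$, the same limit holds with $r$ the unique positive root of $r^2=\kappa V(r,\kappa)$.
\end{lemma}

For P-LS this is the main result of Bayati and Montanari (2012), and for ordinary least squares it is classical. For the absolute loss it is a version of the results of Thrampoulidis, Abbasi and Hassibi (2018) and Bellec and Koriyama (2023). We include a short proof of the form we need.

\subsection{Optimal tuning and least favorable signals}

Let $R_{\LS}$ and $R_{\LAD}$ be the infima over $\lambda>0$ of the limits in Lemma \ref{lem:amse}. The tuned AMSE per coordinate is $\delta R$. Define
\begin{gather*}
\pi_\omega(\alpha)=\omega+(1-\omega)\PP(|Z|>\alpha),\qquad f_\omega(\alpha)=2(1-\omega)\phi(\alpha),\\
M_\omega(\alpha)=\omega(1+\alpha^2)+(1-\omega)\EE(|Z|-\alpha)_+^2=(1+\alpha^2)\pi_\omega(\alpha)-\alpha f_\omega(\alpha).
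\end{gather*}
Then $M_\omega'=2(\alpha\pi_\omega-f_\omega)$ and $M_\omega''=2\pi_\omega$. So $M_\omega$ has a unique minimizer $\alpha_*=\alpha_*(\omega)>0$, and
\begin{equation}\label{eq:star}
f_\omega(\alpha_*)=\alpha_*\pi_\omega(\alpha_*),\qquad M(\omega):=M_\omega(\alpha_*)=\pi_\omega(\alpha_*).
\end{equation}
The function $M$ is the minimax risk of soft thresholding. It increases continuously from $0$ to $1$. The Donoho--Tanner boundary is the sparsity $\omega_\delta$ at which $M(\omega_\delta)=\delta$.

The functions $V_{\LAD}(\cdot,\kappa)$ and $m(\cdot,\kappa)$ need not be monotone, so fixed points cannot be compared directly. Tuning restores monotonicity.

\begin{lemma}\label{lem:compare}
Let Conditions {\rm(D)} and {\rm(A)} hold with $\omega<\omega_\delta$. For either loss,
\[
R=\inf\bigl\{r^2:\ r>0,\ m(v,\kappa)\le r^2\text{ and }V(r,\kappa)\le v\text{ for some }v>0,\ \kappa\in(0,1)\bigr\}.
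\]
\end{lemma}

Let $\bar R(\omega)$ be the supremum of $R$ over the signal distributions in $\mathcal F_\omega$. For $\kappa\in(\omega/\delta,1/\delta)$ put
\[
\bar m(\kappa)=M_\omega(\alpha)/\delta,\qquad\text{where }\pi_\omega(\alpha)=\kappa\delta .
\]
By \eqref{eq:star}, $\bar m$ is smallest at $\kappa_*=M(\omega)/\delta$, and $\bar m(\kappa_*)=\kappa_*$.

\begin{lemma}\label{lem:worst}
Let Conditions {\rm(D)} and {\rm(A)} hold. For either loss,
\begin{equation}\label{eq:worst}
\bar R(\omega)=\inf\bigl\{r^2:\ r>0,\ \bar m(\kappa)V(r,\kappa)\le r^2\text{ for some }\kappa\in(\omega/\delta,1]\bigr\}.
\end{equation}
If $\PP(X_0\ne0)=\omega$, then the risk $R$ for the signal $aX_0$ tends to $\bar R(\omega)$ as $a\to\infty$.
\end{lemma}

For $\omega<\omega_\delta$ this gives $\bar R_{\LS}=\sigma^2\kappa_*/(1-\kappa_*)$, the formula of Donoho, Maleki and Montanari (2011). For $\omega\ge\omega_\delta$ both worst-case risks are infinite, because $\bar m\ge1$ and $V>r^2$. So $(0,\omega_\delta)$ is the whole range over which they can be compared.

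\section{Relative Efficiency}\label{sec:RE}

We measure the efficiency of P-LAD at a given signal distribution, and in the worst case, by
\[
\RE(W)=\frac{R_{\LS}}{R_{\LAD}},\qquad \REbar(\omega,W)=\frac{\bar R_{\LS}(\omega)}{\bar R_{\LAD}(\omega)} .
\]
Values above one favor P-LAD. The ratio $\REbar$ does not depend on the scale of $W$. By Lemma \ref{lem:worst} and scale equivariance, it is also the limit of $\RE$ when the scale of the errors tends to zero and the signal, of sparsity $\omega$, stays fixed. We write $\RE_0(\kappa,W)$ for the corresponding ratio without a penalty, when $p/n\to\kappa\in(0,1)$.

\subsection{Extremal error distributions}

Let $W_{\rm two}=\pm\sigma$, $W_{\rm unif}$ and $W_{\rm Lap}$ have the symmetric two-point, uniform and Laplace distributions with variance $\sigma^2$.

\begin{theorem}\label{thm:extremal}
Let Conditions {\rm(D)} and {\rm(A)} hold with $\omega<\omega_\delta$. For every signal distribution in $\mathcal F_\omega$:
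\begin{itemize}
\item[(i)] $\RE(W)\ge\RE(W_{\rm two})$;
\item[(ii)] $\RE(W)\ge\RE(W_{\rm unif})$ if $W$ is symmetric and unimodal;
\item[(iii)] $\RE(W)\le\RE(W_{\rm Lap})$ if $W$ is symmetric and log-concave.
\end{itemize}
The same inequalities hold for $\REbar(\omega,\cdot)$, and for $\RE_0(\kappa,\cdot)$ with any $\kappa\in(0,1)$.
\end{theorem}

Each bound is attained, for each signal distribution. To obtain explicit constants we compare the penalized problem with an unpenalized one whose dimension is the model size of the tuned P-LS. Let
\[
g(z)=z\,\EE[\,Z-z\mid Z>z\,]\in(0,1),\qquad z>0 .
\]

\begin{theorem}\label{thm:HL}
Let Conditions {\rm(D)} and {\rm(A)} hold with $\omega<\omega_\delta$. Then $R_{\LS}$ is attained at a fixed point $(r,\kappa)$ for which $\Delta=r^2-\kappa(\sigma^2+r^2)$ is nonnegative and
\begin{equation}\label{eq:reduction}
\RE(W)\ge\min\bigl\{1,\ \RE_0(\kappa,W+\sqrt\Delta\,Z)\bigr\}.
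\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\RE(W)\ge\kappa\,g(Q_Z(\kappa))$;
\item[(ii)] $\RE(W)>1/3$ if $W$ is symmetric and unimodal;
\item[(iii)] $\RE(W)\le2$ if $W$ is symmetric and log-concave;
\item[(iv)] if $W$ has a bounded density $f$ that is continuous and positive at $0$, then $\REbar(\omega,W)\to4f(0)^2\sigma^2$ as $\omega\to0$ with $\delta$ fixed.
\end{itemize}
\end{theorem}

Part (iv), applied to uniform and Laplace errors, shows that $1/3$ and $2$ are the best constants for every $\delta$. Bradic (2015, Section 5) states that the AMSE of P-LAD divided by $\sigma^2$ diverges as $\sigma\to0$, while that of P-LS stays bounded. Part (ii) rules this out for the tuned estimators under normal or any other symmetric unimodal errors.

\subsection{The critical tail}

We now let the sparsity approach its largest admissible value. Put $\eps=1-M(\omega)/\delta$ and $\alpha_\delta=\alpha_*(\omega_\delta)$.

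\begin{theorem}\label{thm:tail}
Let Condition {\rm(D)} hold. In {\rm(i)--(iii)} let Condition {\rm(A)} hold with $\delta$ fixed.
\begin{itemize}
\item[(i)] If $x^4\PP(|W|>x)/\log x\to0$ as $x\to\infty$, then
\[
\REbar(\omega,W)=1-\frac{\eps}{\alpha_\delta^2}+o(\eps)\qquad\text{as }\omega\uparrow\omega_\delta .
\]
\item[(ii)] If $x^4\PP(|W|>x)/\log x\to\infty$, then $\{\REbar(\omega,W)-1\}/\eps\to+\infty$ as $\omega\uparrow\omega_\delta$.
\item[(iii)] Let $W$ be as in {\rm(ii)}. Let $W_q$ be standard normal with probability $1-q$, and distributed as $W/q$ with probability $q$. If $q>0$ is small enough, then $\REbar(\omega,W_q)>1$ for every $\omega\in(0,\omega_\delta)$.
\item[(iv)] If $\EE W^2\log(1+|W|)<\infty$, then without a penalty
\[
\RE_0(1-\eps,W)=1-\frac{1+o(1)}{\log(1/\eps)}\qquad\text{as }\eps\downarrow0 .
\]
\end{itemize}
\end{theorem}

A finite fourth moment implies the hypothesis of (i). It therefore excludes domination by P-LAD at all sparsity levels. In the other direction, take $W$ in (iii) to be a Student variable with $2<k<4$ degrees of freedom. Then $W_q$ also satisfies (iv), and it exhibits the full pattern described by Bradic. The theorem concerns strong signals, so it does not contradict simulations at a fixed signal strength. It leaves open the tails for which the ratio in (i) tends neither to $0$ nor to $\infty$.

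The exponent four has the following informal explanation. As $\lambda\to0$, P-LAD tends to minimum $l_1$-norm interpolation, whose risk exceeds that of the tuned P-LS by a relative amount of order $\eps$. With a small positive $\lambda$ it interpolates all but the most extreme observations. The Gaussian component has variance of order $1/\eps$, and errors can be clipped at negligible cost only beyond a level $x\asymp\sqrt{\eps^{-1}\log(1/\eps)}$. Clipping saves $\EE(W^2-x^2)_+$, and this must outweigh $\eps\asymp x^{-2}\log x$. Without a penalty there is no such choice, since exactly a fraction $\eps$ of the observations is clipped.

\begin{corollary}
Let Condition {\rm(A)} hold and let $\omega_1=\sup\{\omega<\omega_\delta:\REbar(\omega,W_{\rm Lap})\ge1\}$. Then $0<\omega_1<\omega_\delta$. For $\omega\in(\omega_1,\omega_\delta)$ we have $\REbar(\omega,W)<1$ for all nondegenerate symmetric log-concave $W$, and no smaller threshold has this property.
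\end{corollary}

This is immediate from Theorems \ref{thm:extremal}(iii), \ref{thm:HL}(iv) and \ref{thm:tail}(i).

\section{Technical Proofs}\label{sec:proofs}

The scalar quantities depend only on the laws of $|W|$ and $|X_0|$. In scalar computations we therefore take $W$ and $X_0$ symmetric. Lemmas \ref{lem:flow}--\ref{lem:VD} are proved in Section \ref{sec:aux}, independently of the rest.

We often use the normalized variables
\[
t=v^{-1/2},\qquad Y_t=tX_0+Z,\qquad \alpha=t\theta,\qquad \pi=\kappa\delta=\PP(|Y_t|>\alpha),
\]
and we write $f_t$ for the density of $|Y_t|$. Stein's unbiased risk formula gives
\begin{equation}\label{eq:sure}
\delta m/v=\EE\min(Y_t^2,\alpha^2)+2\pi-1=N_{Y_t}(1-\pi)+2\pi-1 .
\end{equation}

\subsection{Proofs for Section \ref{sec:theory}}

By \eqref{eq:sure} and Lemmas \ref{lem:flow} and \ref{lem:basic}(a),
\begin{equation}\label{eq:mbounds}
v\,m_0(\kappa)\le m(v,\kappa)\le v\,m_0(\kappa)+\EE X_0^2/\delta,\qquad m_0(\kappa)=\kappa\{1-g(Q_Z(1-\kappa\delta))\}.
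\end{equation}
For either loss we have
\begin{equation}\label{eq:floor}
\inf_{r>0,\ 0<\kappa<1}m(V(r,\kappa),\kappa)>0 .
\end{equation}
Indeed, the thresholded value is zero with probability $1-\kappa\delta$. So $\delta m\ge\EE X_0^2/2$ for all $v$ when $\kappa$ is small. For the remaining $\kappa$, use \eqref{eq:mbounds} and Lemma \ref{lem:basic}(b). The intermediate value theorem now gives
\begin{equation}\label{eq:ivt}
m(V(r,\kappa),\kappa)\le r^2\quad\Longrightarrow\quad (r',\kappa)\text{ is a fixed point for some }r'\le r .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:amse} for the absolute loss]
(i) We apply the Poincar\'e--Miranda theorem to
\[
F_1(r,\kappa)=m(V(r,\kappa),\kappa)-r^2,\qquad F_2(r,\kappa)=\theta\kappa/b-\lambda,
\]
where $\theta$ is evaluated at $v=V(r,\kappa)$. By \eqref{eq:floor}, $F_1(r_0,\cdot)>0$ for some small $r_0$.

For $r\ge\sigma$, the density of $|W/r+Z|$ on $[0,1]$ is bounded below by an absolute constant. Hence $b\le Cr\kappa$ for $\kappa\le c$, and so $V\le Cr^2$ for all $\kappa$. Lemmas \ref{lem:flow} and \ref{lem:basic}(a) also give $\kappa V\le r^2+\sigma^2/\kappa$. Together these bounds yield $\kappa V\le r^2+C\sigma r$. Since $m_0(\kappa)\le\kappa\{1-g(Q_Z(1-\delta))\}$, it follows from \eqref{eq:mbounds} that $F_1(r_1,\cdot)<0$ for some large $r_1$.

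The following limits are uniform in $r\in[r_0,r_1]$. As $\kappa\to0$, the ratio $\kappa/b$ stays bounded away from zero and $\theta\ge rQ_Z(1-\kappa\delta)\to\infty$. As $\kappa\to1$, $\theta$ stays bounded and $b\to\infty$. So $F_2$ has opposite signs for $\kappa$ near $0$ and near $1$, and $(F_1,F_2)$ has a zero.

(ii) Write $h=x-x_0$, $|h|=\|h\|_2/\sqrt n$ and $|u|=\|u\|_2/\sqrt n$. The objective divided by $n$ is
\[
\mathcal L(h)=\max_{u\in[-1,1]^n}n^{-1}\{u^T(W-Ah)+\lambda\|x_0+h\|_1\}.
\]
With independent standard normal vectors $\xi\in\RR^n$ and $\zeta\in\RR^p$, let
\[
\mathcal L'(h)=\max_{u\in[-1,1]^n}n^{-1}\{u^T(W+|h|\xi)-|u|\,\zeta^Th+\lambda\|x_0+h\|_1\}.
\]
We use the Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3), conditionally on $(W,x_0)$. For compact $\mathcal H$ and real $y$ it gives $\PP(\min_{\mathcal H}\mathcal L<y)\le2\PP(\min_{\mathcal H}\mathcal L'\le y)$. If $\mathcal H$ is also convex, it gives $\PP(\min_{\mathcal H}\mathcal L>y)\le2\PP(\min_{\mathcal H}\mathcal L'\ge y)$.

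Let $U=\Phi(W+rZ;b)/b$ and $d=(\EE U^2)^{1/2}=\sqrt v\,\kappa/b<1$. Stein's identity gives $\EE ZU=r\kappa/b$. Put $u_*=\Phi(W+r\xi;b)/b$ and $h_*=\eta(x_0+\sqrt v\zeta;\theta)-x_0$. Let
\[
B(h)=n^{-1}\{-d\,\zeta^Th+\lambda\|x_0+h\|_1\}.
\]
By \eqref{eq:SE} and the law of large numbers, $|u_*|\to d$, $|h_*|\to r$ and $\zeta^Th_*/n\to\sqrt v\,\kappa=bd$. Also $B(h_*)$ tends to a constant $B_*$. Set $L_*=\EE[U(W+rZ)]+B_*$.

The vector $u_*$ is the projection of $(W+r\xi)/b$ on the cube. Hence, for every $u$ in the cube,
\[
n^{-1}(u-u_*)^T(W+r\xi)\le b|u_*|(|u|-|u_*|).
\]
It follows that $\mathcal L'(h_*)\le L_*+o_P(1)$.

Next, $h_*$ minimizes $B(h)+\kappa|h|^2/(2b)$. By convexity of $B$ and the Cauchy--Schwarz inequality,
\[
B(h)\ge B_*-(r\kappa/b)(|h|-r)-o_P(1),
\]
uniformly for bounded $|h|$. Fix a positive $r'\ne r$, and choose $b'$ so that $U'=\Phi(W+r'Z;b')/b'$ has $\EE U'^2=d^2$. Using $u=\Phi(W+r'\xi;b')/b'$ in $\mathcal L'$ gives
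\[
\mathcal L'(h)\ge L_*+\psi(|h|)-o_P(1),\qquad \psi(y)=\EE[(U'-U)(W+yZ)],
\]
again uniformly for bounded $|h|$.

Among variables with values in $[-1,1]$ and second moment $d^2$, $U$ is the unique maximizer of the inner product with $W+rZ$. The same holds for $U'$ and $W+r'Z$. These two variables differ, because as functions of $Z$ they vanish at $-W/r$ and at $-W/r'$. Thus $\psi(r)<0<\psi(r')$. As $\psi$ is affine, $\psi\ge\psi(r')$ on $[0,r']$ when $r'<r$.

Now let $0<r_-<r<r_+$. By the min-max theorem, with probability tending to one the minimum of $\mathcal L$ over $\{|h|\le r_+\}$ is smaller than its minimum over $\{|h|\le r_-\}\cup\{|h|=r_+\}$. By convexity, every minimizer then has $r_-<|h|<r_+$.

Without a penalty, the root $r$ exists and is unique by Lemma \ref{lem:basic}. The argument for (ii) applies with $\theta=\lambda=0$ and $\delta=1/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
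Fixed points satisfy the two inequalities, so $R$ is at least the infimum. For the converse, regard $m$ and $\kappa$ as functions of $(v,\alpha)$. We have $\pi\le\pi_\omega(\alpha)$ and $f_t\ge f_\omega$. So \eqref{eq:sure} gives
\begin{equation}\label{eq:dalpha}
\partial_\alpha m=\frac{2v}\delta\{\alpha\pi-f_t(\alpha)\}\le\frac v\delta M_\omega'(\alpha).
\end{equation}
The risk $\EE[\eta(x+Z;\alpha)-x]^2$ has derivative $2x\,\PP(|x+Z|\le\alpha)$ in $x$. Hence, at fixed $\alpha$,
\begin{equation}\label{eq:dv}
\partial_vm=\delta^{-1}\EE\bigl[(\eta(Y_t;\alpha)-tX_0)^2;\ |Y_t|>\alpha\bigr]\ge0 .
\end{equation}

Start from a point with $m\le r^2$ and $V(r,\kappa)\le v$. If $\alpha<\alpha_*$, raise $\alpha$ to $\alpha_*$ at fixed $v$. This lowers $\kappa$, and by \eqref{eq:dalpha} it lowers $m$. Then let $v$ decrease to $0$ at fixed $\alpha$. By \eqref{eq:dv}, $m$ does not increase, and throughout this stage $\kappa\le\pi_\omega(\alpha_*)/\delta=\kappa_*<1$. Since $V(r,\cdot)\ge r^2$, the path contains a point with $v=V(r,\kappa)$. At that point \eqref{eq:ivt} gives $R\le r^2$.
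\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:worst}]
Let $\bar Y$ equal $Z$ with probability $1-\omega$, and $\infty$ otherwise. Then $|Y_t|$ is stochastically smaller than $|\bar Y|$. The right side of \eqref{eq:sure}, with $\bar Y$ in place of $Y_t$, equals $\delta\bar m(\kappa)$. So $m(v,\kappa)\le v\,\bar m(\kappa)$ for $\omega/\delta<\kappa<1$. By \eqref{eq:ivt}, $R\le r^2$ whenever $(r,\kappa)$ is admissible in \eqref{eq:worst} and $\kappa<1$. If $\kappa=1$, a slight increase of $r$ makes the inequality strict, and $\kappa$ can then be lowered. Hence $\bar R$ is at most the infimum in \eqref{eq:worst}.

Now let $\PP(X_0\ne0)=\omega$ and $a\to\infty$. Consider fixed points for the signals $aX_0$ along which $r$ has a finite limit. Then $\kappa$ stays away from $0$, since $\delta m\ge a^2\EE X_0^2/2$ for small $\kappa$. So $v=V(r,\kappa)$ is bounded, and it is bounded away from $0$.

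The threshold $\alpha$ is bounded too. Otherwise Fatou's lemma would give $m/v\to\infty$ along a subsequence, whereas $m/v=r^2/V\le1$. Pass to a subsequence along which $\alpha$ converges. Then $\kappa$ tends to some $\kappa'\in(\omega/\delta,1]$, and $m/v\to\bar m(\kappa')$. The limit of $r$ is therefore positive and satisfies $r^2=\bar m(\kappa')V(r,\kappa')$. Thus $\liminf_aR$ is at least the infimum in \eqref{eq:worst}.
\end{proof}

\subsection{Proofs for Section \ref{sec:RE}}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
The least squares risks depend on $W$ only through $\sigma^2$. By Lemmas \ref{lem:compare}, \ref{lem:worst} and \ref{lem:basic}(b), the three risks for the absolute loss are monotone in the function $V_{\LAD}$. So it suffices to compare $N_{W+rZ}(\kappa)$ for fixed $r>0$ and $\kappa\in(0,1)$. By scaling we take $r=1$.

\emph{Parts (i) and (ii).} Write $W=SW_0$, with $S\ge0$ independent of $W_0$. In (i), $W_0$ is a random sign. In (ii), it is uniform on $[-1,1]$, by Khinchine's representation. We maximize $N_{SW_0+Z}(\kappa)$ over the laws of $S$ with $\EE S^2\,\EE W_0^2\le\sigma^2$. This set of laws is weakly compact and the functional is weakly continuous. So a maximizer $\nu$ exists. By Lemma \ref{lem:flow}(a), it meets the constraint with equality. We show that $\nu$ is a point mass.

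Let $W$ now correspond to $\nu$. Let $b=Q_{W+Z}(\kappa)$, and let $f$ be the density of $|W+Z|$. Define
\[
h(x)=\min(x^2,b^2)+\frac{2b(1-\kappa)}{f(b)}\,1\{|x|>b\},\qquad \gamma(s)=\EE h(sW_0+Z).
\]
The second term of $h$ accounts for the movement of the quantile. By the chain rule, the derivative of the functional in the direction $\nu'-\nu$ is $\int\gamma\,d(\nu'-\nu)$. Hence $\nu$ maximizes $\int\gamma\,d\nu'$ under the constraint. The point mass at $0$ is strictly feasible. So there is a Lagrange multiplier $\beta\ge0$ such that $\nu$ is concentrated on the maximizers of $\gamma(s)-\beta s^2\EE W_0^2$.

At each such maximizer, $s\gamma'(s)=2\beta s^2\EE W_0^2$. The same chain rule therefore gives
\[
\frac{d}{dt}N_{tW+Z}(\kappa)\Big|_{t=1}=\int s\gamma'(s)\,d\nu(s)=2\beta\sigma^2 .
\]
By Lemma \ref{lem:flow}(c) the left side is at most $2\sigma^2$. Thus $\beta\le1$.

Consequently $h(x)-\beta x^2$ is nondecreasing on $[0,b]$, jumps up at $b$, and is nonincreasing afterwards. Its upper level sets in $[0,\infty)$ are intervals. Apply Lemma \ref{lem:VD} after subtracting an arbitrary constant. It shows that
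\[
\Gamma(w)=\EE[h(w+Z)-\beta(w+Z)^2]
\]
is strictly increasing and then strictly decreasing on $[0,\infty)$, where either stage may be absent.

Up to an additive constant, $\gamma(s)-\beta s^2\EE W_0^2$ equals $\Gamma(s)$ in case (i). In case (ii) it equals $s^{-1}\int_0^s\Gamma$, whose derivative $s^{-2}\int_0^sw\Gamma'(w)\,dw$ is positive and then negative, with the same proviso. In both cases there is at most one maximizer. So $\nu$ is a point mass.

\emph{Part (iii).} Let $W'$ be any symmetric log-concave variable with a density, let $L$ be any centered Laplace variable, and let $s>0$. The logarithm of the ratio of their densities is concave on $[0,\infty)$. So the difference of their densities either vanishes or satisfies the hypothesis of Lemma \ref{lem:VD}. Put
\[
H(y)=\PP(|W'+sZ|\le y)-\PP(|L+sZ|\le y).
\]
Unless $H\equiv0$, it strictly decreases, increases and decreases, in that order, with some stages possibly absent. It vanishes at $0$ and at $\infty$. Hence, for $b>0$,
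\begin{equation}\label{eq:cross}
H(b)\le0\ \Longrightarrow\ H\le0\text{ on }[0,b],\qquad H(b)=0\ \Longrightarrow\ H\ge0\text{ on }[b,\infty).
\end{equation}

Let $X=W+Z$ and $X'=W_{\rm Lap}+Z$, with $b=Q_X(\kappa)$ and $b'=Q_{X'}(\kappa)$. If $b'\le b$, the first implication in \eqref{eq:cross} gives
\[
N_X(\kappa)=\int_0^b2y\,\PP(|X|>y)\,dy\ge\int_0^{b'}2y\,\PP(|X'|>y)\,dy=N_{X'}(\kappa).
\]
If $b'>b$, take $s=b/b'$, $L=sW_{\rm Lap}$ and $W'=W+\sqrt{1-s^2}\,Z'$, where $Z'$ is an independent copy of $Z$. The variable $W'$ is log-concave. The two variables compared by $H$ now have the laws of $X$ and $sX'$, and $H(b)=0$. The second implication gives
\[
\EE(X^2-b^2)_+\le s^2\,\EE(X'^2-b'^2)_+\le\EE(X'^2-b'^2)_+ .
\]
Since $\EE X^2=\EE X'^2$, again $N_X(\kappa)\ge N_{X'}(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HL}]
\emph{Step 1: the optimal fixed point of P-LS.} Let $r^2=R_{\LS}$, which is positive by \eqref{eq:floor}, and let $v=\sigma^2+r^2$. With $\mu_t(y)=\EE[X_0\mid Y_t=y]$, Tweedie's formula reads
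\begin{equation}\label{eq:tweedie}
-f_t'(y)/f_t(y)=y-t\mu_t(y)\le y,\qquad y\ge0 .
\end{equation}
For $y\ge1$ this is at most $y-c$, where $c=t\mu_t(1)>0$. Hence, for large $\alpha$,
\[
\frac{\pi}{f_t(\alpha)}\ge\int_0^\infty e^{-(\alpha-c)y-y^2/2}\,dy>\frac1\alpha .
\]
By \eqref{eq:dalpha}, $m$ increases in $\alpha$ for large $\alpha$ and decreases for $\alpha<\alpha_*$. At this $v$ it therefore has a minimizer $\alpha\ge\alpha_*$. There $\kappa\le\kappa_*<1$ and
\begin{equation}\label{eq:stat}
f_t(\alpha)=\alpha\pi .
\end{equation}
Take fixed points whose risks decrease to $r^2$, and lower their values of $v$ to $\sigma^2+r^2$. By \eqref{eq:dv}, the minimum just found satisfies $m(v,\kappa)\le r^2$. By \eqref{eq:ivt} and the minimality of $r$, the pair $(r,\kappa)$ is a fixed point.

By \eqref{eq:tweedie}, integration by parts and \eqref{eq:stat},
\[
N_{Y_t}(1-\pi)\ge-\int_0^\alpha yf_t'(y)\,dy+\alpha^2\pi=1-\pi .
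\]
So \eqref{eq:sure} gives $r^2\ge\kappa v$, that is, $\Delta\ge0$.

\emph{Step 2: increasing the noise at fixed model size.} We claim that
\begin{equation}\label{eq:key}
m(v',\kappa)\le\Delta+\kappa v'\qquad\text{for all }v'\ge v .
\end{equation}
Equality holds at $v'=v$. Now let $t=v'^{-1/2}$, $Q=Q_{Y_t}$ and $\alpha=Q(1-\pi)$, with $\pi$ fixed. Lemma \ref{lem:flow}(a) and \eqref{eq:tweedie} give
\[
\partial_{v'}(v'Q^2)=Q\{Q-t\mu_t(Q)\}=-Qf_t'(Q)/f_t(Q).
\]
Differentiating \eqref{eq:sure} by means of \eqref{eq:N}, we get
\[
\delta\,\partial_{v'}m(v',\kappa)=-\int_0^\alpha yf_t'(y)\,dy-\pi\alpha\frac{f_t'(\alpha)}{f_t(\alpha)}+2\pi-1\le\pi+\alpha\{\alpha\pi-f_t(\alpha)\}.
\]
The term in braces vanishes at $v'=v$, by \eqref{eq:stat}. As $v'$ grows, $t$ falls. By Lemma \ref{lem:flow}(a,b), $\alpha$ then decreases and $f_t(\alpha)$ does not decrease. So the term stays nonpositive, which proves \eqref{eq:key}.

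\emph{Step 3: the reduction.} Let $W'=W+\sqrt\Delta\,Z'$ and $K=\max\{1,1/\RE_0(\kappa,W')\}$. Since $\EE W'^2=(1-\kappa)v$, unpenalized least squares with errors $W'$ has risk $\kappa v$. So unpenalized least absolute deviations has risk at most $K\kappa v$. Put $r'^2=\Delta+K\kappa v$. Then $W+r'Z$ has the law of $W'+\sqrt{K\kappa v}\,Z$, and Lemma \ref{lem:basic}(b), applied to $W'$, gives $V_{\LAD}(r',\kappa)\le Kv$. By \eqref{eq:key}, $m(Kv,\kappa)\le r'^2$. Lemma \ref{lem:compare} now gives $R_{\LAD}\le r'^2\le Kr^2$, which is \eqref{eq:reduction}.

\emph{Part (i).} Let $r_0^2$ be the risk of unpenalized least absolute deviations with errors $W'$. Lemma \ref{lem:flow} gives
\[
\kappa r_0^2=N_{W'+r_0Z}(\kappa)\le r_0^2N_Z(\kappa)+\EE W'^2 .
\]
By Lemma \ref{lem:basic}(a), $r_0^2\le\EE W'^2/\{(1-\kappa)g(z)\}$, where $z=Q_Z(\kappa)$. So $\RE_0(\kappa,W')\ge\kappa g(z)$.

\emph{Part (ii).} A sum of independent symmetric unimodal variables is symmetric and unimodal. By \eqref{eq:reduction} and Theorem \ref{thm:extremal}, it suffices to show that $\RE_0(\kappa,W_{\rm unif})>1/3$ for every $\kappa\in(0,1)$. Take the errors uniform on $[-\sqrt{1-\kappa},\sqrt{1-\kappa}]$, so that least squares has risk $\kappa/3$. By Lemma \ref{lem:basic}(b), we must show that $V:=V_{\LAD}(\sqrt\kappa,\kappa)<1$.

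Let $X=W+\sqrt\kappa Z$ and $y=\sqrt{(1-\kappa)/\kappa}$. The variable $sZ$ has the same density at zero as $X$ when
\[
s=\frac{\sqrt{2(1-\kappa)}}{\sqrt\pi\;\PP(|Z|\le y)}=\sqrt\kappa\,\Bigl(\frac1y\int_0^ye^{-x^2/2}dx\Bigr)^{-1}.
\]
In this part $\pi$ denotes the usual constant. By Jensen's inequality, $\kappa<s^2\le\kappa e^{y^2/3}$.

For $s'>s$, apply Lemma \ref{lem:VD} to the uniform density minus the $\mathcal N(0,s'^2-\kappa)$ density. It shows that the density of $|X|$ is at least that of $|s'Z|$ exactly on an interval, and this interval contains $0$. Thus $Q_X\le s'Q_Z$. Letting $s'\downarrow s$ gives $V\le s^2V_Z(\kappa)$, where $V_Z(\kappa)=N_Z(\kappa)/\kappa^2$. We now use the values
\[
\PP(Z>0.53)=0.29805\ldots,\qquad\phi(0.53)=0.34666\ldots,\qquad\PP(Z>1.2)=0.11506\ldots
\]

Suppose $z=Q_Z(\kappa)\ge0.53$. Then $g(z)\ge g(0.53)>0.335$, and Lemma \ref{lem:basic}(a) gives $\kappa V_Z=1-y^2g(z)$. So $V\le e^{y^2/3}(1-y^2/3)<1$.

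Suppose $z<0.53$. Then $\kappa<0.404$ and $y>1.2$. Lemma \ref{lem:basic}(a) gives $V_Z\le\pi/2$, so that
\[
V\le\frac{y^2}{(1+y^2)\,\PP(|Z|\le y)^2}.
\]
The right side is below $1$ exactly when $4(1+y^2)\PP(Z>y)\PP(Z\le y)<1$. At $y=1.2$ this product is less than $0.995$. It decreases for $y\ge1.2$, since its logarithmic derivative is
\[
\frac{2y}{1+y^2}-\frac{\phi(y)}{\PP(Z>y)}+\frac{\phi(y)}{\PP(Z\le y)}\le1-1.68+0.22<0 .
\]

\emph{Part (iii).} By Theorem \ref{thm:extremal} we may take Laplace errors, whose Fisher information is $I(W)=2/\sigma^2$. The Cauchy--Schwarz inequality gives $V_{\LAD}(r,\kappa)\ge1/I(W+rZ)$. By Stam (1959), the reciprocal of the Fisher information is superadditive for independent sums. Hence $V_{\LAD}(r,\kappa)\ge\sigma^2/2+r^2$.

Take any fixed point of P-LAD and double $v$ at fixed $\alpha$. The risk $\EE[\eta(x+Z;\alpha)-x]^2$ and the probability $\PP(|x+Z|>\alpha)$ both increase with $|x|$. So the new point has $\kappa<1$ and $m\le2r^2$. Also $2v\ge\sigma^2+2r^2$. Lemma \ref{lem:compare} gives $R_{\LS}\le2r^2$.

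\emph{Part (iv).} The density of $W+rZ$ at $x$ tends to $f(0)$ as $(r,x)\to0$. Also $(1-\kappa)b^2\le N_{W+rZ}(\kappa)\le b^2$. Thus $V_{\LAD}(r,\kappa)\to V_0=1/(4f(0)^2)$ as $(r,\kappa)\to0$.

As $\omega\to0$ we have $\kappa_*\to0$ and $\bar R_{\LS}\sim\sigma^2\kappa_*$. Taking $\kappa=\kappa_*$ in \eqref{eq:worst} gives $\bar R_{\LAD}\le(V_0+o(1))\kappa_*$. Conversely, admissible pairs with $r\to0$ must have $\kappa\to0$, by Lemma \ref{lem:basic}(b) and the bound $\bar m\ge m_0$. They therefore satisfy $r^2\ge(V_0-o(1))\kappa_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Except in part (iii), we take $\sigma=1$. Write $\ell=\log(1/\eps)$ and $V=V_{\LAD}$. Then $\kappa_*=1-\eps$ and $\bar R_{\LS}=(1-\eps)/\eps$. By \eqref{eq:star},
\[
\bar m''(\kappa_*)=\frac{\delta M_\omega''(\alpha_*)}{f_\omega(\alpha_*)^2}=\frac2{\alpha_*^2\kappa_*}.
\]
The function $\bar m$ is smooth in $(\omega,\kappa)$ near $(\omega_\delta,1)$. So, with $u=1-\kappa$,
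\begin{equation}\label{eq:taylor}
\bar m(1-u)=1-\eps+(\alpha_\delta^{-2}+o(1))(u-\eps)^2\qquad\text{as }(\eps,u)\to0 .
\end{equation}

\emph{Part (i).} By Lemma \ref{lem:basic}(b), it is enough to consider pairs in \eqref{eq:worst} with $\bar m(\kappa)V(r,\kappa)=r^2$. Let $X=W+rZ$, $b=Q_X(\kappa)$ and $z=Q_Z(\kappa)$. Put
\[
D=\EE(X^2-b^2)_+-r^2\,\EE(Z^2-z^2)_+ .
\]
Then $N_X(\kappa)=r^2N_Z(\kappa)+1-D$, and $0\le D<1$ by Lemma \ref{lem:flow}. The equation for $r$ becomes $r^2\kappa^2(1/\bar m-V_Z)=1-D$. Equivalently,
\begin{equation}\label{eq:ratio}
\frac{\bar R_{\LS}}{r^2}=\frac{\kappa^2(1-J)}{1-D},\qquad J=\frac{\bar m-(1-\eps)}{\eps\,\bar m}+\frac{1-\eps}\eps\,(V_Z-1).
\end{equation}
Both terms of $J$ are nonnegative, and $J<1$.

At $\kappa=1$ a solution $r$ exists for small $\eps$, since $\bar m(1)<1$. There $D=0$ and $V_Z=1$. By \eqref{eq:taylor}, the ratio \eqref{eq:ratio} equals $1-\alpha_\delta^{-2}\eps+o(\eps)$. It remains to show that no sequence of solutions with $\kappa<1$ and $\eps\to0$ does better.

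Since $J<1$, we have $V_Z(\kappa)-1=O(\eps)$. Also $\kappa>\omega/\delta$ stays away from zero. Lemma \ref{lem:basic}(a) then forces $u\to0$ and $u/z^2=O(\eps)$. As $u\sim2\phi(z)/z$, it follows that $z^2\ge(2-o(1))\ell$. By \eqref{eq:taylor} and Lemma \ref{lem:basic}(a),
\[
J=(1+o(1))\Bigl\{\frac{(u-\eps)^2}{\alpha_\delta^2\,\eps}+\frac{2u}{\eps z^2}\Bigr\}.
\]
If $u\le\eps^{3/2}$, the first term is $(\alpha_\delta^{-2}+o(1))\eps$. If $u>\eps^{3/2}$, then $z^2\le3\ell$ and the second term is of larger order than $\eps$. This proves the first of the bounds
\begin{equation}\label{eq:J}
J\ge(\alpha_\delta^{-2}-o(1))\,\eps,\qquad J\ge c\,\sqrt u/z\ge c\,z^{-3/2}e^{-z^2/4}.
\end{equation}
The second is the geometric mean of the first and of $J\ge cu/(\eps z^2)$.

We next show that $D=o(J)$. Since $b\ge rz$, we have $D\le r^2\,\EE G(W/r)$, where
\[
G(w)=\EE((w+Z)^2-z^2)_+-\EE(Z^2-z^2)_+ .
\]
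The variable $|w+Z|$ is stochastically larger than $|Z|$. So $\EE\min\{(w+Z)^2,z^2\}\ge\EE\min\{Z^2,z^2\}$, which gives $G(w)\le w^2$. Moreover $G(0)=G'(0)=0$, and for $|w|\le z/4$,
\[
G''(w)=2\PP(|w+Z|>z)+2z\{\phi(z-w)+\phi(z+w)\}\le Cz\,e^{-9z^2/32}.
\]
With $T(x)=\EE[W^2;|W|>x]$ we obtain
\begin{equation}\label{eq:D}
D\le Cz\,e^{-9z^2/32}+T(rz/4).
\end{equation}
The first term is $o(J)$ by \eqref{eq:J}, because $9/32>1/4$.

For the second term, note that $r^2=\bar mV$ is bounded away from zero, by Lemma \ref{lem:basic}(b). So $rz\to\infty$ and $D\to0$. Then \eqref{eq:ratio} gives $r^2\ge(1-o(1))/\eps$, and hence $rz/4\ge c\sqrt{\ell/\eps}$. The tail hypothesis implies $T(x)=o(x^{-2}\log x)$. Therefore $T(rz/4)=o(\eps)=o(J)$.

Finally, \eqref{eq:ratio} and \eqref{eq:J} give
\[
\bar R_{\LS}/r^2\le1-(J-D)\le1-(\alpha_\delta^{-2}-o(1))\,\eps .
\]

\emph{Part (ii).} Since $\EE(W^2-y)_+\ge y\,\PP(W^2>2y)$, the hypothesis gives
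\begin{equation}\label{eq:heavy}
y\,\EE(W^2-y)_+/\log y\to\infty\qquad\text{as }y\to\infty .
\end{equation}
Fix $K>0$ and put $r^2=\bar R_{\LS}/(1+K\eps)$. We show that $r$ is admissible in \eqref{eq:worst} for small $\eps$, so that $\REbar\ge1+K\eps$.

Let $X=W+rZ$ and $y_0=9r^2\ell$. For $y\in[y_0,2y_0]$ put
\[
E(y)=\EE(X^2-y)_+,\qquad u=\PP(X^2>y)=-E'(y).
\]
Then $u\le4/y_0+\PP(|Z|>\frac32\sqrt\ell)=o(\eps)$. By \eqref{eq:taylor}, there is a constant $K'=K'(K,\delta)>0$ such that, for small $\eps$,
\[
\frac{r^2}{\bar m(1-u)}\ge r^2+1-K'\eps .
\]
On the other hand,
\[
V(r,1-u)=\frac{1+r^2-E(y)}{(1-u)^2}\le r^2+1-E(y)-3r^2E'(y).
\]
It is therefore enough to find $y\in[y_0,2y_0]$ with $E(y)+3r^2E'(y)\ge K'\eps$.

If there were none, $(E(y)-K'\eps)e^{y/(3r^2)}$ would decrease on this interval. This would give
\[
E(2y_0)\le K'\eps+(1+r^2)\eps^3=O(\eps).
\]
But $E(2y_0)\ge\EE(W^2-2y_0)_+$ by Jensen's inequality, and $(\log y_0)/y_0\sim\eps/9$. So \eqref{eq:heavy} gives $E(2y_0)/\eps\to\infty$, a contradiction.

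\emph{Part (iii).} Let $\sigma_q^2=\EE W_q^2=1-q+\sigma^2/q$. For small $q$ we have $\sigma_q^2\le2\sigma^2/q$, and then
\[
\EE(W_q^2/\sigma_q^2-y)_+\ge\EE\bigl(W^2/(2\sigma^2)-y\bigr)_+\qquad\text{for all }y>0 .
\]
The proof of (ii) uses the normalized error distribution only through \eqref{eq:heavy}, which thus holds uniformly in small $q$. So there is $\eps_0>0$, independent of $q$, such that $\REbar(\omega,W_q)>1$ whenever $\eps<\eps_0$.

For the other sparsity levels, take $\kappa=\kappa_*\le1-\eps_0$ in \eqref{eq:worst}. As $q\to0$,
\[
Q_{W_q+rZ}(u)\le\sqrt{1+r^2}\;Q_Z\bigl(u/(1-q)\bigr)=(1+o(1))\sqrt{1+r^2}\;Q_Z(u),
\]
uniformly in $r$ and in $u\le1-\eps_0$. Hence $\kappa V(r,\kappa)\le(1+o(1))(1+r^2)\,\kappa V_Z(\kappa)$. By Lemma \ref{lem:basic}(a), $\kappa V_Z(\kappa)\le\min(C\kappa,1-c)$ on $(0,1-\eps_0]$. So $\bar R_{\LAD}\le C\kappa_*$, with $C$ independent of $\omega$ and of small $q$. Since $\bar R_{\LS}\ge\sigma_q^2\kappa_*$ and $\sigma_q^2\to\infty$, the claim follows.

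\emph{Part (iv).} The equation is now $r^2=\kappa V(r,\kappa)$, with $u=\eps$. So \eqref{eq:ratio} holds with $\bar m$ replaced by $1-\eps$, and its left side is $\RE_0$. Here $z^2\sim2\ell$ and $J\sim1/\ell$. The bound \eqref{eq:D} still holds. As in (i), it gives $D\to0$ and $r^2\ge(1-o(1))/\eps$. The moment assumption implies $T(x)=o(1/\log x)$. Hence $D=o(1/\ell)$, and the result follows.
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:flow}
Let $U$ be symmetric with $0<\EE U^2<\infty$. For $t\ge0$ let $Y_t=tU+Z$, $Q_t=Q_{Y_t}$ and $\mu_t(y)=\EE[U\mid Y_t=y]$. Let $f_t$ be the density of $|Y_t|$. For $u,\kappa\in(0,1)$:
\begin{itemize}
\item[(a)] $\partial_tQ_t(u)=\mu_t(Q_t(u))$, and $Q_t(u)$ is strictly increasing in $t$;
\item[(b)] $f_t(Q_t(u))$ is nonincreasing in $t$;
\item[(c)] $t^2\EE U^2-N_{Y_t}(\kappa)$ is nondecreasing in $t$.
\end{itemize}
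In particular, $N_Z(\kappa)<N_{Y_t}(\kappa)\le N_Z(\kappa)+t^2\EE U^2$ for $t>0$.
\end{lemma}

\begin{proof}
We have $\partial_t\PP(Y_t\le y)=-\EE[U\phi(y-tU)]$, while the density of $Y_t$ is $\EE\phi(y-tU)$. Implicit differentiation gives the formula in (a). The function $\mu_t$ is odd, and $\mu_t'(y)=t\operatorname{Var}(U\mid Y_t=y)>0$ for $t>0$. This proves (a). It also shows that $Q_t(u')-Q_t(u)$ increases in $t$ for $u'>u$. Letting $u'\downarrow u$ gives (b), since $\partial_uQ_t=1/f_t(Q_t)$. Finally,
\[
1+t^2\EE U^2-N_{Y_t}(\kappa)=\int_\kappa^1\{Q_t(u)-Q_t(\kappa)\}\{Q_t(u)+Q_t(\kappa)\}\,du .
\]
Both factors are nonnegative and increase in $t$, which gives (c).
\end{proof}

\begin{lemma}\label{lem:basic}
{\rm(a)} The function $g$ increases from $0$ to $1$. For $\kappa\in(0,1)$, with $z=Q_Z(\kappa)$ and $V_Z(\kappa)=N_Z(\kappa)/\kappa^2$,
\[
N_Z(\kappa)=\kappa-(1-\kappa)g(z),\qquad 1<V_Z(\kappa)<1/\kappa .
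\]
Moreover $V_Z(\kappa)-1\sim2(1-\kappa)/z^2$ as $\kappa\to1$, and $V_Z(\kappa)\le\pi/2=1.57\ldots$ if $z\le0.53$.

{\rm(b)} Under Condition {\rm(D)}, $V_{\LAD}$ is continuous on $(0,\infty)\times(0,1]$. For each $\kappa_0>0$ it is bounded away from zero on $(0,\infty)\times[\kappa_0,1]$. As $r$ increases, $V_{\LAD}(r,\kappa)/r^2$ decreases strictly from $\infty$ to $V_Z(\kappa)$, where $V_Z(1)=1$.
\end{lemma}

\begin{proof}
(a) Given $Z>z$, the variable $z(Z-z)$ has density proportional to $e^{-y-y^2/(2z^2)}$ on $y>0$. These laws increase stochastically in $z$ to the standard exponential law, and expansion gives $g(z)=1-2z^{-2}+O(z^{-4})$.

With $\Phi=\Phi(Z;z)$, we have $\EE Z\Phi=\kappa$ and $\Phi^2=Z\Phi-z(|Z|-z)_+$. This gives the formula for $N_Z$ and the bound $V_Z<1/\kappa$. The Cauchy--Schwarz inequality gives $V_Z>1$. The asymptotic relation follows from $N_Z-\kappa^2=(1-\kappa)(\kappa-g(z))$.

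For $z\le0.53$ we have $\kappa\ge2z\phi(z)\ge z^2$. Hence
\[
N_Z'(\kappa)=\frac{z(1-\kappa)}{\phi(z)}\le\frac{\kappa(1-\kappa)}{2\phi(z)^2}=\pi\kappa(1-\kappa)e^{z^2}\le\pi\kappa ,
\]
and integration gives $V_Z\le\pi/2$.

(b) Continuity follows from dominated convergence. For $|w|\ge2y$ we have $\sup_r\PP(|w+rZ|\le y)\le Cy/|w|$. Since $\PP(W=0)=0$, it follows that $\sup_r\PP(|W+rZ|\le y)\to0$ as $y\to0$. For $\kappa\ge\kappa_0$ with $\kappa_0<1$, the bound
\[
V_{\LAD}(r,\kappa)\ge(1-\kappa_0)\,Q_{W+rZ}(\kappa_0)^2
\]
is therefore uniformly positive. The last assertion follows from this and from Lemma \ref{lem:flow}, with $U=W$ and $t=1/r$.
\end{proof}

\begin{lemma}\label{lem:VD}
Let $\varphi$ be an even, piecewise continuous function of polynomial growth that is not almost everywhere zero. Suppose that $\varphi\ge0$ on an interval $I\subset[0,\infty)$, possibly empty, and that $\varphi\le0$ on $[0,\infty)\setminus I$. For $s>0$ let $\tilde\varphi(x)=\EE\varphi(x+sZ)$. Then $\{x\ge0:\tilde\varphi(x)\ge0\}$ is an interval, possibly empty, and $\tilde\varphi>0$ on its interior.
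\end{lemma}

\begin{proof}
We use the strict variation diminishing property of the normal location family (Karlin, 1968, Chapter 5; Brown, Johnstone and MacGibbon, 1981). It states that if $\varphi$ has at most $k$ sign changes and $\tilde\varphi$ alternates weakly in sign at $k+1$ points, then $\varphi$ has exactly $k$ sign changes, with the signs in the same order.

On the real line $\varphi$ has at most four sign changes. If it has four, their order is $-,+,-,+,-$. Suppose that $0\le x_1<x_2<x_3$, with $\tilde\varphi(x_1)\ge0$, $\tilde\varphi(x_2)\le0$ and $\tilde\varphi(x_3)\ge0$. Since $\tilde\varphi$ is even, its weak signs at $-x_3,-x_2,x_1,x_2,x_3$ are $+,-,+,-,+$. This is a contradiction.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58, 1997--2017.
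\item Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\item Bickel, P. J. (1965). On some robust estimates of location. \emph{Ann. Math. Statist.} 36, 847--858.
\item Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. \emph{Ann. Statist.} 3, 1045--1069.
\item Bradic, J. (2015). Robustness in sparse linear models: relative efficiency based on robust approximate message passing. arXiv:1507.08726.
\item Brown, L. D., Johnstone, I. M. and MacGibbon, K. B. (1981). Variation diminishing transformations: a direct approach to total positivity and its statistical applications. \emph{J. Amer. Statist. Assoc.} 76, 824--832.
\item Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 6920--6941.
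\item Donoho, D. L. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.
\item Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.
\item Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64, 5592--5628.
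\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. 28th Conference on Learning Theory}, 1683--1709.
\item Yu, B. (2013). Stability. \emph{Bernoulli} 19, 1484--1500.
\end{list}}

\end{document}
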